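# A converse to smoothing for composite conditional gradient with nonsmooth loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nonsmooth loss with an atomic-norm penalty can be minimized by smoothing the loss and running conditional gradient. We ask whether another method could make fewer calls to the linear minimization oracle. In our model the loss is a seminorm of the residual, and the atoms form an unknown symmetric subset of a known unit ball. The oracle is exact, and algorithms may be randomized.

When the loss is measured in the norm that bounds the atoms, we prove that smoothing attains the optimal exponent of $1/\epsilon$ in every infinite-dimensional normed space. If smoothing gives no dimension-free guarantee, then no method does. For an arbitrary seminorm in finite dimension and fixed accuracy, the iteration bound of the best smoothing is at most cubic in the optimal number of calls, up to logarithms and a constant change of accuracy. A new algorithm for a hierarchical loss shows that this cube cannot be lowered. Our construction also determines the exponent of first-order convex optimization, Lipschitz or smooth, over the unit ball of every infinite-dimensional Banach space.

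**Key-words:** conditional gradient, smoothing, oracle complexity, martingale type

## 1 Introduction

Conditional gradient algorithms access a set of atoms through a linear minimization oracle (LMO). Their composite versions handle a smooth loss with an atomic-norm penalty [HJN15]. For a nonsmooth loss, Pierucci, Harchaoui and Malick [PHM14] first apply the smoothing of [Nes05]. Given a suitable strongly convex function on the dual ball of the loss, they reach accuracy $\epsilon$ in $O(1/\epsilon^2)$ calls. Related methods appear in [Lan13, CJN14], and optimal Euclidean smoothings are described in [SG25].

These results leave open whether smoothing is necessary. The standard lower bounds count the atoms in an approximate solution [Jag13, Lan13]. In a general normed space, this count is governed by sums of fixed vectors with random signs, that is, by Rademacher type [MP76, DDGS97]. Smoothing is governed by martingales [Pis75], and the two notions can be very far apart [Jam78]. So a loss may always have sparse approximate minimizers and yet have no useful smoothing.

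The same gap occurs for first-order methods. Mirror descent is nearly optimal for *online* learning in general geometries [SST11, GSJ24]. For minimizing one fixed function, the general lower bounds we know rely on Rademacher-type quantities [Sri12]. An online adversary does not directly give a hard function, because an exact oracle may reveal its late moves at the first query.

We compare the optimal number $Q$ of LMO calls with the iteration bound $S$ of the best smoothing. Both are defined below, for seminorm losses and worst-case symmetric atom sets in a given ball.

- When the loss and the ball use the same norm, $Q$ and $S$ have the same dimension-free exponent (Theorem 5.1).
- For every seminorm in finite dimension, $S(\epsilon)=\widetilde O(\epsilon^{-4}Q(c\epsilon)^3)$ with $c$ an absolute constant (Theorem 5.2).
- For a loss on a tree of depth $r$ and fixed small $\epsilon$, we have $S=\Omega(r)$ and $Q=\widetilde\Theta(r^{1/3})$ (Theorem 6.1).

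## 2 Nonsmooth optimization with atomic-decomposition regularization

**Learning problem** A *geometry* is a finite-dimensional normed space $(E,\|\cdot\|)$ with a seminorm $\sigma$, scaled so that $\max_{\|s\|\le1}\sigma(s)=1$. Thus $\sigma$ is the support function of a symmetric convex compact subset $\mathcal B$ of the dual unit ball.

An *instance* consists of a compact symmetric subset $\mathcal A$ of the unit ball, a weight $\lambda\in(0,1]$, and a target $b$ with $\|b\|\le\lambda$. The problem is

$$\min_W\ g(W):=\lambda\|W\|_{\mathcal A}+\sigma(W-b),\tag{1}$$

where $\|\cdot\|_{\mathcal A}$ is the gauge of $\operatorname{conv}\mathcal A$. Since $g(0)\le\lambda$, every minimizer has atomic norm at most one. Hence (1) amounts to minimizing $\lambda\theta+\sigma(W-b)$ over

$$\mathcal K=\{(W,\theta):\|W\|_{\mathcal A}\le\theta\le1\}=\operatorname{conv}\big(\{(0,0)\}\cup(\mathcal A\times\{1\})\big).$$

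**Oracle complexity** An algorithm knows the geometry, $\lambda$ and $b$. It learns about $\mathcal A$ only by submitting arbitrary nonzero functionals $y$ and receiving

$$\mathbf{LMO}(y)\in\operatorname*{argmin}_{a\in\mathcal A}\langle y,a\rangle .$$

Other computation is free. Let $Q(\epsilon)$ be the least number of calls with which a randomized algorithm estimates $\min g$ within $\epsilon$, with probability at least $2/3$, for every instance and every valid oracle.

Our upper bounds also return an approximate minimizer with its atomic decomposition. The cost of that decomposition estimates $\min g$, so our lower bounds cover both tasks. They do not concern a particular atom set known in advance, such as that of the nuclear norm.

Throughout, $0<\epsilon\le1$, and $c,C$ denote positive absolute constants.

## 3 Motivating example

Suppose that classes are the nodes of a binary tree of depth $r$, and that the score of a class is the sum of the parameters along its path from the root. Let $E$ be $\ell_1$ over the nodes, and let $x_v$ be the indicator vector of the path to $v$. The largest error on a score is

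$$\sigma(s)=\max_v|\langle x_v,s\rangle|.\tag{2}$$

Sampling from an optimal decomposition gives an $\epsilon$-minimizer with $\widetilde O(\epsilon^{-2})$ atoms, whatever the depth (Lemma A.2). Counting atoms therefore gives no lower bound that grows with $r$. We shall see that the smoothing bound is at least linear in $r$, while the oracle complexity grows as $r^{1/3}$.

## 4 Smoothings of a nonsmooth loss

This section defines the benchmark $S$. The proofs are in Appendix A.

**Smoothing number** An *$(n,\epsilon)$-smoothing* of a convex function $R$ is a convex differentiable function $\varphi$ such that $|\varphi-R|\le\epsilon$ on $E$ and

$$\varphi(s+h)+\varphi(s-h)\le2\varphi(s)+\frac{2\epsilon}{n}\qquad\text{whenever }\|h\|\le\frac1n.\tag{3}$$

Let $S(\epsilon)$ be the least integer $n\ge1$ for which $\sigma$ has an $(n,\epsilon)$-smoothing.

An $L$-Lipschitz gradient gives (3) with $n=\lceil L/(2\epsilon)\rceil$. The definition also admits Hölder gradients, which are needed in $\ell_p$ for $1<p<2$. Every smoothing of $\sigma$ is a ball-conjugate in the sense of [PHM14]: its conjugate has domain $\mathcal B$, so $\varphi(s)=\max_{x\in\mathcal B}\langle x,s\rangle-\varphi^*(x)$.

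**Martingales** Define

$$\beta_n=\sup\ \mathbb E\,\sigma(M_n),$$

where the supremum is over martingales on finite probability spaces with $M_0=0$ and increments of norm at most one. The next statement is a form of the construction in [Pis75]; see also [SST11].

**Proposition 4.1.** *If $\beta_n\le\epsilon n$, then every convex $R$ with $|R(s)-R(s')|\le\sigma(s-s')$ has an $(n,\epsilon)$-smoothing. Conversely, if $\sigma$ has an $(n,\epsilon)$-smoothing, then $\beta_n\le4\epsilon n$.*

**Conditional gradient on a smoothing** Algorithm 1 is the method of [PHM14], with the bound on the atomic norm made explicit.

> **Algorithm 1** Smoothed composite conditional gradient
>
> Start from $W=0$. For $t=1,2,\dots$:
>
> 1. Call $a_t=\mathbf{LMO}(\nabla\varphi(W))$, or set $a_t=0$ if the gradient vanishes.
> 2. Minimize $\lambda\sum_{i\le t}\theta_i+\varphi(\sum_{i\le t}\theta_ia_i)$ subject to $\theta_i\ge0$ and $\sum_i\theta_i\le1$.
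> 3. Set $W=\sum_i\theta_ia_i$.

**Proposition 4.2.** *Let $\varphi$ be an $(n,\epsilon)$-smoothing of a convex loss $R\ge0$ with $R(0)\le\lambda$. After $\lceil2n\ln(3/\epsilon)\rceil$ iterations, Algorithm 1 returns a decomposition whose cost is within $7\epsilon$ of $\min(\lambda\|\cdot\|_{\mathcal A}+R)$. In particular,*

$$Q(7\epsilon)\le\lceil2S(\epsilon)\ln(3/\epsilon)\rceil.\tag{4}$$

**Application to the motivating example**

**Proposition 4.3.** *For the geometry (2) and $\epsilon<1/8$, we have $S(\epsilon)\ge r/(256\epsilon^2)$.*

## 5 Optimality of smoothed composite conditional gradient

Let $E$ be an infinite-dimensional normed space. Take $\sigma=\|\cdot\|$, and define $Q$, $S$ and $\beta_n$ as suprema over the finite-dimensional subspaces of $E$. Since $\sqrt{n/2}\le\beta_n\le n$, the formula

$$1-\frac1q=\limsup_{n\to\infty}\frac{\ln\beta_n}{\ln n}$$

defines a number $q=q(E)\in[2,\infty]$.

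**Theorem 5.1 (Exponent).** *Let $E$ be an infinite-dimensional normed space and $\sigma=\|\cdot\|$. If $q<\infty$, then $Q(\epsilon)>(1000\epsilon)^{-q}$ for every $\epsilon\le1/2000$. Moreover, as $\epsilon\to0$,*

$$Q(\epsilon)=\epsilon^{-q+o(1)},\qquad S(\epsilon)=\epsilon^{-q+o(1)}.$$

*If $q=\infty$, then $Q(\epsilon)=S(\epsilon)=\infty$ for every $\epsilon\le1/7000$.*

**Theorem 5.2 (Cube law).** *For every geometry, with $T=\max\{1,Q(c\epsilon)\}$,*

$$S(\epsilon)\le C\,\epsilon^{-4}\,T^3\ln^2(2T/\epsilon).$$

For example, James's nonreflexive space of type 2 [Jam78] has $q=\infty$ by Theorem B.3. In that space, sampling shows that every instance has an $\epsilon$-minimizer with $O(\epsilon^{-2})$ atoms. Theorem 5.1 says that, for small $\epsilon$, no bounded number of LMO calls suffices to find such a decomposition.

**Hidden chains** A *$(T,\rho)$-chain* is a finitely supported random sequence $h_1,\dots,h_T$ with the following properties, where $\tau=\rho/(1000T)$.

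- **(i)** Always, $\|h_t\|\le1$ for all $t$, and $\sigma\ge\rho$ on $\operatorname{conv}\{h_1,\dots,h_T\}$.
- **(ii)** Let $y_1,\dots,y_T$ lie in the dual unit ball, with $y_t$ a function of $h_1,\dots,h_{t-1}$. Then, with probability at least $0.9$, $|\langle y_t,h_j\rangle|\le\tau$ for all $t\le j$.

Decreasing offsets will force the oracle to disclose a chain one vector at a time. This device comes from [Nem94]; see also [DG20]. The main task is to construct chains in an arbitrary space.

**Proposition 5.3.** *If a $(T,\rho)$-chain exists, then $Q(\rho/500)>T$.*

*Proof.* Choose $e\in E$ and $x_0\in\mathcal B$ with $\|e\|=\langle x_0,e\rangle=1$. Set

$$\lambda=\tfrac18,\quad b=\tfrac18e,\quad\delta=\frac{\rho}{40T},\quad h_{T+1}=0,\quad a_t=\frac{1-t\delta}{2}(e+h_t).$$

Let $\mathcal A_t$ be the union of the ball of radius $1/8$ and $\{\pm a_1,\dots,\pm a_t\}$. We compare the instances $\mathcal A_T$ and $\mathcal A_{T+1}$.

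*The optimal values differ.* For $\mathcal A_{T+1}$, take $W=b$. Since $(T+1)\delta\le\rho/20$,

$$\min g\le\frac1{32(1-\rho/20)}\le\frac{1+\rho/19}{32}.$$

For $\mathcal A_T$, property (i), the minimax theorem and the symmetry of $\mathcal B$ give $x_1\in\mathcal B$ with $\langle x_1,h_t\rangle\le-\rho$ for all $t\le T$. By (ii), with probability at least $0.9$, we also have $|\langle x_0,h_t\rangle|\le\tau$ for all $t$. On that event, $x'=(3x_0+x_1)/4$ satisfies

$$u:=\langle x',e\rangle\in[\tfrac12,1],\qquad-\tfrac12\le\langle x',h_t\rangle\le-\rho/5\quad(t\le T).$$

Thus $0\le\langle x',a_t\rangle\le(u-\rho/5)/2$ for $t\le T$. Put $x=x'/(4(u-\rho/5))$. The denominator exceeds one, so $x\in\mathcal B$. Also $|\langle x,a\rangle|\le\lambda$ on $\mathcal A_T$. Hence, for every $W$,

$$g(W)\ge\langle x,W\rangle+\langle x,b-W\rangle=\frac{u}{32(u-\rho/5)}\ge\frac{1+\rho/5}{32}.$$

The two optimal values differ by more than $\rho/250$.

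*The transcripts agree.* Let the oracle return the lexicographically first minimizer in a fixed basis. Fix the random seed of an algorithm making $T$ calls. Consider the run in which query $y_t$ is answered from $\mathcal A_t$. Normalize the queries to have dual norm one.

In this run $y_t$ depends only on $h_1,\dots,h_{t-1}$, so the event in (ii) has probability at least $0.9$. On it, write $w=|\langle y_t,e\rangle|$. For $t<j\le T+1$,

$$|\langle y_t,a_j\rangle|\le\tfrac12(1-(t+1)\delta)(w+\tau).$$

If $w<1/8$, this is smaller than the absolute value $1/8$ attained on the small ball. If $w\ge1/8$, then $\delta w>2\tau$, so it is smaller than

$$\tfrac12(1-t\delta)(w-\tau)\le|\langle y_t,a_t\rangle|.$$

Thus $y_t$ has the same minimizers over $\mathcal A_t$, $\mathcal A_T$ and $\mathcal A_{T+1}$. By induction, the run is the true run on both instances.

With probability at least $0.8$, the algorithm therefore gives the same estimate for two values more than $\rho/250$ apart. Averaging over the seed shows that it fails with probability at least $0.4$ on some instance. □

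**Construction of the chains** We cut a nearly extremal martingale into long blocks. Each block is almost invisible to any functional chosen before it starts. We then regroup the blocks, in the manner of James's blocking argument [Jam64], until a group satisfies (i).

**Proposition 5.4.** *Let $E$ be infinite-dimensional and $\sigma=\|\cdot\|$. For every $T\ge2$, some finite-dimensional subspace contains a $(T,\rho)$-chain with $\rho=T^{-1/q}/2$.*

*Proof.* Suppose first that $q=2$. By Theorem B.1, for every $m$ there is a subspace $\mathbb R^{Tm}$ on which $\frac12\|s\|_2\le\|s\|\le\|s\|_2$. Let $h_t$ have independent entries $\pm m^{-1/2}$ on the $t$-th block of $m$ coordinates, and zeros elsewhere. Orthogonality gives (i). Since $\mathbb E\langle y_t,h_j\rangle^2\le1/m$ for $t\le j$, property (ii) holds for large $m$.

Now let $\alpha=1-1/q>1/2$. Fix $\nu>0$ such that

$$(1-\nu)(2\alpha-1)>5\nu.\tag{5}$$

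Let $n\to\infty$ along a sequence with $\beta_n=n^{\alpha+o(1)}$, keeping $T$ fixed. Choose a martingale with $\mathbb E\|M_n\|\ge\beta_n/2$.

*Step 1: blocks.* Put

$$K=\lceil n^\nu\rceil,\qquad m=\lceil n/K\rceil,\qquad U=\big(2\max\{\beta_m,m^\alpha\}+1\big)\lceil3\log_2n\rceil.$$

Then $U=m^{\alpha+o(1)}$. Pad the martingale with zero increments and cut it into $K$ blocks of length $m$. Let $z_i$ be the sum of the increments in block $i$, divided by $U$.

By Lemma A.1, all $\|z_i\|\le1$ except with probability $Kn^{-3}$. Since $\|M_n\|\le n$ and $\beta_n\ge1$, we have $\|M_n\|\ge\beta_n/4$ with probability at least $1/(4n)$. For large $n$, both events hold with probability at least $1/(8n)$. When they do, a norming functional $x$ of $M_n$ satisfies

$$\sum_{i\le K}\langle x,z_i\rangle\ge\frac{\beta_n}{4U}=K^{\alpha+o(1)}.$$

*Step 2: a positive subfamily.* Order the numbers $\langle x,z_i\rangle$ as $1\ge w_1\ge\dots\ge w_K$. Their sum is at most $(1+\ln K)\max_kkw_k$. So some $k$ has $kw_k\ge K^{\alpha-o(1)}$, and therefore

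$$k\ge K^{\alpha-o(1)},\qquad w_k\ge k^{\alpha-1-o(1)}.$$

Let $J=\lfloor\log_Tk\rfloor$, which tends to infinity uniformly over these outcomes. Since $T^{\alpha-1}=2\rho$, for large $n$ we have

$$w_k\ge(2\rho)^{J+1}T^{-o(J)}>\rho^J.$$

There are only $2^K$ sets of indices. We can thus fix a *deterministic* set $I$, of size $T^J$, such that the following holds with probability at least $2^{-K}/(8n)$:

$$\text{all }\|z_i\|\le1,\ \text{ and some }\|x\|_*\le1\text{ has }\langle x,z_i\rangle>\rho^J\text{ for all }i\in I.\tag{6}$$

*Step 3: regrouping.* Call $(z_i)_{i\in I}$, in time order, generation $0$. To form generation $\ell+1$, split generation $\ell$ into consecutive groups of $T$ vectors. Replace each group by $\rho^{-1}$ times a point of least norm in its convex hull, chosen as a function of that group alone.

On the event (6), every vector of generation $\ell$ has value greater than $\rho^{J-\ell}$ under $x$. So the single vector of generation $J$ has norm greater than one. Take the earliest generation containing a vector of norm greater than one. The group that produced this vector satisfies (i).

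There are fewer than $K$ groups in all. Hence a group $h_1,\dots,h_T$ at a fixed position, in a fixed generation $\ell$, satisfies (i) on an event $\mathcal E$ with

$$\mathbb P(\mathcal E)\ge\frac{2^{-K}}{8nK}.$$

*Step 4: the group is hidden.* There are deterministic index sets $I_1<\dots<I_T$ such that $h_j$ is a function of $(z_i)_{i\in I_j}$ and belongs to $\rho^{-\ell}\operatorname{conv}\{z_i:i\in I_j\}$. Since $\rho\ge T^{-2}$ and $T^\ell\le K$, we have $\rho^{-\ell}\le K^2$.

Let $y_t$ be as in (ii). If $j\ge t$ and $i\in I_j$, then $y_t$ is determined before block $i$ starts. Azuma's inequality, under the unconditioned law, gives

$$\mathbb P\big(|\langle y_t,z_i\rangle|>\tau K^{-2}\big)\le2\exp\Big(-\frac{\tau^2U^2}{2mK^4}\Big)\le2\exp\Big(-\frac{\tau^2m^{2\alpha-1}}{2K^4}\Big).$$

By (5), $m^{2\alpha-1}/K^5\to\infty$. For large $n$, the sum of these probabilities over at most $TK$ pairs is below $\mathbb P(\mathcal E)/10$. The law of $(h_1,\dots,h_T)$ conditioned on $\mathcal E$ is therefore a chain. □

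*Proof of Theorem 5.1.* Propositions 5.3 and 5.4 give $Q(T^{-1/q}/1000)>T$ for every $T\ge2$.

If $q<\infty$, take $T=\lfloor(1000\epsilon)^{-q}\rfloor$ to obtain the lower bound. Since $\beta_n\le n^{1-1/q+o(1)}$, Proposition 4.1 gives $S(\epsilon)\le\epsilon^{-q-o(1)}$. Inequality (4) supplies the two remaining bounds.

If $q=\infty$, then $Q(1/1000)=\infty$, and (4) applies again. □

*Proof of Theorem 5.2.* Use the notation of Theorem B.2, with $\eta=\epsilon/(2C_0)$. Put $\rho=\eta/4$ and $c=1/(4000C_0)$, so that $c\epsilon=\rho/500$. Let $m=\lceil2\tau^{-2}\ln(80T^2)\rceil$.

Suppose that $D_\eta\ge Tm$. Follow uniform random signs $\omega_i$ down a shattered tree of depth $Tm$, and set

$$h_j=\frac1m\sum_{(j-1)m<i\le jm}\omega_iv_i,\qquad\zeta_j=\frac1m\sum_{(j-1)m<i\le jm}\omega_is_i .$$

Shattering provides $x\in\mathcal B$ with $\langle x,h_j\rangle\ge\eta/2+\zeta_j$ for all $j$.

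By Azuma's inequality, each event $|\zeta_j|>\tau$ has probability at most $1/(40T^2)$. So does each event $|\langle y_t,h_j\rangle|>\tau$ with $t\le j$. Conditioning on $\max_j|\zeta_j|\le\tau$ therefore gives a $(T,\rho)$-chain. Proposition 5.3 then contradicts the definition of $T$.

Hence $D_\eta<Tm\le C\epsilon^{-2}T^3\ln(2T)$. Theorem B.2 gives $\beta_n\le\epsilon n$ for some $n\le C\epsilon^{-4}T^3\ln^2(2T/\epsilon)$, and Proposition 4.1 concludes. □

**First-order methods** Chains also extend the lower bounds of [GN15] beyond $\ell_p$ and Schatten balls.

**Corollary 5.5.** *Let $X$ be an infinite-dimensional Banach space, $q=q(X^*)$ and $T\ge2$. Consider a randomized method for minimization over the unit ball of $X$. It asks for values and gradients at $T-1$ points of the ball and returns a point of the ball. With probability at least $0.9$, its error is:*

- *at least $T^{-1/q}/4$ on some convex $1$-Lipschitz function;*
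- *at least $cT^{-1-2/q}/\ln T$ on some convex function with $1$-Lipschitz gradient.*

The proof is in Appendix A. Both exponents are optimal. For every $q'>q$, Theorem B.3 gives an equivalent uniformly convex norm of power type $q'$. With it, mirror descent achieves $O(T^{-1/q'})$ [SST11], and accelerated methods achieve $O(T^{-1-2/q'})$ [NN85, AGJ18]. Thus the $O(1/T)$ rate of conditional gradient for smooth functions is optimal up to a logarithm exactly when $q=\infty$.

## 6 A faster algorithm for the motivating example

We now show that the cube in Theorem 5.2 cannot be lowered. As in [AW17], we treat (1) as a game, with payoff

$$L(z,y)=\lambda\theta+\langle y,W-b\rangle,\qquad z=(W,\theta)\in\mathcal K,\quad y\in\mathcal B.$$

Note that $|L|\le3$.

The minimizing player follows a perturbed leader [KV05]. Its mean response moves slowly in $\ell_2$, a principle also behind randomized smoothing [DBW12] and the Steiner point [BKL+20]. A short stretch of a path therefore cannot acquire much weight quickly. This lets the maximizing player work on a small, growing subtree.

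### 6.1 Description

Call a node *heavy for $s$* if the $\ell_1$-mass of $s$ on the subtree rooted at that node is at least $\epsilon$. Let $\xi$ have independent coordinates with density $\epsilon^{-1}\cos^2(\pi u/(2\epsilon))$ on $[-\epsilon,\epsilon]$. For a large enough $C$, set

$$J=\lceil r^{1/3}\epsilon^{-4/3}\rceil,\qquad P=\lceil C\epsilon^{-2}\ln(2r/\epsilon)\rceil,\qquad T=JP.$$

> **Algorithm 2** Perturbed conditional gradient on a growing subtree
>
> Set $\mathcal S_1=\{\text{root}\}$. For each epoch $j=1,\dots,J$:
>
> 1. Restart exponential weights on the experts $\{\pm x_v:v\in\mathcal S_j\}$.
> 2. For each of the next $P$ steps $t$:
>    - Let $y_t$ be the weighted mean of the experts.
>    - For $P$ fresh copies of $\xi$, minimize $\frac1T\sum_{i\le t}L(z,y_i)+\langle\xi,W\rangle$ over $\mathcal K$, using one LMO call each.
>    - Let $\hat z_t=(\hat W_t,\hat\theta_t)$ be the mean of these minimizers, and put $s_t=\hat W_t-b$.
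>    - Give each expert $x$ the gain $\langle x,s_t\rangle$.
> 3. Form $\mathcal S_{j+1}$ by adding to $\mathcal S_j$ every node that is heavy for some $s_t$ of this epoch.
>
> Return $(W,\theta)=\frac1T\sum_t\hat z_t$.

**Theorem 6.1.** *For the geometry (2), with probability at least $2/3$, Algorithm 2 returns a decomposition of cost at most $\min g+23\epsilon$. Consequently,*

$$Q(\epsilon)\le C\,r^{1/3}\epsilon^{-16/3}\ln^2(2r/\epsilon).$$

*For every sufficiently small fixed $\epsilon$, we have $Q(\epsilon)=\widetilde\Theta(r^{1/3})$ and $S(\epsilon)=\Omega(r)$.*

The gain is in $r$, and the dependence on $\epsilon$ is worse than that of smoothing. The comparison is with the guarantee $S$; we do not claim that each run of Algorithm 1 is slow.

### 6.2 Analysis

*Proof of Theorem 6.1.* Let $V_t(\xi)$ and $z_t(\xi)=(W_t(\xi),\theta_t(\xi))$ be the value and minimizer of the perturbed problem at step $t$. The function $V_t$ is concave and Lipschitz. For almost every $\xi$, the minimizer is unique and $\nabla V_t=W_t$. Let $\bar z_t=(\bar W_t,\bar\theta_t)$ be its mean over $\xi$, with $y_1,\dots,y_t$ fixed.

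*Sampling.* Given the past, $\hat z_t$ is the mean of $P$ independent samples with expectation $\bar z_t$. By Lemma A.2, Hoeffding's inequality and a union bound, with probability at least $2/3$,

$$\sigma(\hat W_t-\bar W_t)\le\epsilon\quad\text{and}\quad|\hat\theta_t-\bar\theta_t|\le\epsilon\qquad\text{for all }t.\tag{7}$$

We work on this event.

*The minimizing player.* We have $V_t-V_{t-1}\ge L(z_t(\xi),y_t)/T$. Since $|\langle\xi,W\rangle|\le\epsilon$ on $\mathcal K$, we also have $V_0\ge-\epsilon$ and $V_T\le\min g+\epsilon$. Sum over $t$, integrate over $\xi$, and use (7):

$$\lambda\theta+\frac1T\sum_t\langle y_t,s_t\rangle\le\min g+4\epsilon.\tag{8}$$

*The maximizing player.* Since $\|s_t\|_1\le2$, each $s_t$ has at most $2/\epsilon$ heavy nodes at each depth. Thus $|\mathcal S_j|\le1+2rT/\epsilon$. By Theorem B.4, in epoch $j$,

$$\max_{u\in\mathcal S_j}\Big|\sum_{t\in\text{epoch }j}\langle x_u,s_t\rangle\Big|\le\sum_{t\in\text{epoch }j}\langle y_t,s_t\rangle+\epsilon P.\tag{9}$$

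*Stability.* If $|t-t'|\le P$, then $\Delta=V_t-V_{t'}$ satisfies $|\Delta|\le3/J$ everywhere. The density of $\xi$ vanishes on the boundary of its support, so integration by parts gives

$$\bar W_t-\bar W_{t'}=\mathbb E\nabla\Delta(\xi)=\mathbb E[\Delta(\xi)\zeta],\qquad\zeta_v=\frac\pi\epsilon\tan\frac{\pi\xi_v}{2\epsilon}.$$

The $\zeta_v$ are independent and centered, with variance $\pi^2/\epsilon^2$. Pairing with a Euclidean unit vector and applying Cauchy–Schwarz yields

$$\|\bar W_t-\bar W_{t'}\|_2\le\frac{3\pi}{J\epsilon}.\tag{10}$$

*Paths leaving the subtree.* Fix any node $v$. Each $\mathcal S_j$ contains all ancestors of its nodes. Let $u_j$ be the last node of the path to $v$ that lies in $\mathcal S_j$. Let $k_j$ be the depth of $u_{j+1}$ minus that of $u_j$, so that $\sum_jk_j\le r$.

Take a step $t$ in an epoch $j\ge2$, and let $t'$ be the last step of epoch $j-1$. The node following $u_{j+1}$ on the path, if there is one, is not heavy for $s_t$. The node following $u_j$, if there is one, is not heavy for $s_{t'}$. Hence

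$$|\langle x_v-x_{u_{j+1}},s_t\rangle|\le\epsilon,\qquad|\langle x_{u_{j+1}}-x_{u_j},s_{t'}\rangle|\le\epsilon.$$

By (7) and (10),

$$|\langle x_{u_{j+1}}-x_{u_j},s_t-s_{t'}\rangle|\le4\epsilon+\frac{3\pi\sqrt{k_j}}{J\epsilon}.$$

Adding these three inequalities bounds $|\langle x_v-x_{u_j},s_t\rangle|$. In the first epoch this quantity is at most $2$. Since $\sum_j\sqrt{k_j}\le\sqrt{rJ}$, its average over all steps is at most

$$\frac2J+6\epsilon+\frac{3\pi\sqrt r}{J^{3/2}\epsilon}\le18\epsilon.$$

Together with (9), this gives $|\langle x_v,W-b\rangle|\le\frac1T\sum_t\langle y_t,s_t\rangle+19\epsilon$ for every $v$. By (8), $\lambda\theta+\sigma(W-b)\le\min g+23\epsilon$.

The algorithm makes $JP^2$ calls. Rescaling $\epsilon$ gives the upper bound on $Q$. The lower bounds follow from Proposition 4.3 and Theorem 5.2. □

## 7 Conclusion

For atoms known only through an oracle and a norm bound, an efficient algorithm implies the existence of a good smoothing. When the loss uses that same norm, smoothing loses nothing in the dimension-free exponent. For general seminorms at fixed accuracy, its guarantee can be cubic in the optimum, and no worse up to logarithms and a constant change of accuracy. We have not determined the best powers of $\epsilon$ in Theorems 5.2 and 6.1, or whether the cubic gap occurs when $\sigma=\|\cdot\|$.

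## References

[AGJ18] A. d'Aspremont, C. Guzmán, and M. Jaggi. Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.*, 2018.

[AW17] J. Abernethy and J.-K. Wang. On Frank-Wolfe and equilibrium computation. In *NIPS*, 2017.

[BKL+20] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.

[CJN14] B. Cox, A. Juditsky, and A. Nemirovski. Dual subgradient algorithms for large-scale nonsmooth learning problems. *Math. Program.*, 2014.

[CL06] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[DBW12] J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.

[DDGS97] M. Donahue, C. Darken, L. Gurvits, and E. Sontag. Rates of convex approximation in non-Hilbert spaces. *Constr. Approx.*, 1997.

[DG20] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.

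[Dvo61] A. Dvoretzky. Some results on convex bodies and Banach spaces. In *Proc. Int. Symp. Linear Spaces*, 1961.

[GN15] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

[GSJ24] K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.

[HJN15] Z. Harchaoui, A. Juditsky, and A. Nemirovski. Conditional gradient algorithms for norm-regularized smooth convex optimization. *Math. Program.*, 2015.

[Jag13] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[Jam64] R. C. James. Uniformly non-square Banach spaces. *Ann. of Math.*, 1964.

[Jam78] R. C. James. Nonreflexive spaces of type 2. *Israel J. Math.*, 1978.

[KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. System Sci.*, 2005.

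[Lan13] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

[MP76] B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.*, 1976.

[Nem94] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

[Nes05] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

[NN85] A. Nemirovski and Y. Nesterov. Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.*, 1985.

[PHM14] F. Pierucci, Z. Harchaoui, and J. Malick. A smoothing approach for composite conditional gradient with nonsmooth loss. Inria Research Report 8662, 2014.

[Pis75] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.

[RST15] A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 2015.

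[SG25] T. Samakhoana and B. Grimmer. The optimal smoothings of sublinear functions and convex cones. arXiv:2508.06681, 2025.

[Sri12] K. Sridharan. *Learning from an Optimization Viewpoint*. PhD thesis, arXiv:1204.4145, 2012.

[SST11] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *NIPS*, 2011.

# Appendix

## A Properties of smoothings and random sums

By convexity, (3) implies

$$\varphi(s+h)\le\varphi(s)+\langle\nabla\varphi(s),h\rangle+2\epsilon/n\qquad(\|h\|\le1/n).\tag{11}$$

*Proof of Proposition 4.1.* Suppose that $\beta_n\le\epsilon n$. Define

$$\Phi(s)=\sup_{M,N}\ \mathbb E\big[R(s+M_N/n)-\epsilon N/n\big].$$

Here $M$ is a finite martingale starting at zero with increments of norm at most one, and $N$ is a bounded stopping time. Cutting the stopped martingale into blocks of length $n$ gives

$$\mathbb E\sigma(M_N)\le\beta_n\,\mathbb E\lceil N/n\rceil\le\epsilon(\mathbb EN+n).$$

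Thus $R\le\Phi\le R+\epsilon$. As a supremum of convex $1$-Lipschitz functions, $\Phi$ is convex and $1$-Lipschitz.

For $\|h\|\le1/n$, make a first step $\pm nh$ and continue with nearly optimal martingales for $s\pm h$. This proves (3) for $\Phi$. Finally, subtract $\epsilon/2$ and convolve with a smooth probability density supported in the ball of radius $\epsilon/2$. The result is an $(n,\epsilon)$-smoothing.

Conversely, apply (11) along $M_t/n$. We obtain $\mathbb E\varphi(M_n/n)\le\varphi(0)+2\epsilon$, and hence $\mathbb E\sigma(M_n)\le4\epsilon n$. □

*Proof of Proposition 4.2.* Let $G_t$ be the optimality gap of the $t$-th iterate for $\lambda\theta+\varphi(W)$ on $\mathcal K$. The linearized objective is minimized at $(0,0)$ or at $(a_{t+1},1)$. Moving a fraction $1/(2n)$ toward this point changes $W$ by at most $1/n$. The full correction does at least as well, so (11) gives

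$$G_{t+1}\le\Big(1-\frac1{2n}\Big)G_t+\frac{2\epsilon}n.$$

Since $G_0\le3$, the gap is at most $5\epsilon$ after the stated number of iterations. Replacing $\varphi$ by $R$ adds at most $2\epsilon$. The assumptions $R\ge0$ and $R(0)\le\lambda$ ensure that restricting to $\mathcal K$ does not change the minimum for $R$. □

*Proof of Proposition 4.3.* Fix $k\ge1$ and start at the root. At a node with children $v,v'$, make $k$ steps $\pm(\mathbf 1_v-\mathbf 1_{v'})/2$ with independent signs. Then move to a child whose coordinate is nonnegative, and repeat.

Evaluating (2) along the resulting path, with $k=1$, gives $\beta_n\ge n/2$ for $n\le r$. For $n>r$, take $k=\lfloor n/r\rfloor$. Khintchine's inequality gives $\beta_n\ge(r/2)\sqrt{k/2}\ge\sqrt{rn}/4$. The claim follows from the second part of Proposition 4.1. □

**Lemma A.1.** *Let $\sigma=\|\cdot\|$. For a martingale as in the definition of $\beta_m$ and an integer $\ell\ge1$,*

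$$\mathbb P\big(\|M_m\|>\ell(2\beta_m+1)\big)\le2^{-\ell}.$$

*Proof.* Stop when the norm first reaches $2\beta_m$. By Markov's inequality for the stopped martingale, this happens with probability at most $1/2$. The norm at that time is at most $2\beta_m+1$. Restart from that point and repeat conditionally. The stated event requires at least $\ell$ such excursions. □

**Lemma A.2.** *In the geometry (2), let $\hat W$ be the mean of $P$ independent copies of a random vector in the unit ball, with expectation $\bar W$. For $u>0$,*

$$\mathbb P\Big(\sigma(\hat W-\bar W)>2\sqrt{2\ln(2P+2)/P}+u\Big)\le\exp(-Pu^2/2).$$

*Proof.* By symmetrization, the expectation of $\sigma(\hat W-\bar W)$ is at most

$$\frac2P\sup_{\|a_i\|_1\le1}\mathbb E\,\sigma\Big(\sum_i\omega_ia_i\Big),$$

where the $\omega_i$ are independent signs. By convexity we may take $a_i=\pm\mathbf 1_{v_i}$.

The set of indices $i$ for which $v_i$ lies on a given path is determined by the deepest such $v_i$. There are therefore at most $P+1$ of these sets. The subgaussian maximal inequality bounds the supremum by $\sqrt{2P\ln(2P+2)}$. McDiarmid's inequality, with differences $2/P$, completes the proof. □

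*Proof of Corollary 5.5.* Take a chain in $X^*$ with $\rho=T^{-1/q}/2$. Put $\delta=\rho/(40T)$ and $\kappa=1+1/\ln(2T)$. Following the local smoothing idea of [GN15], define

$$f_t(y)=\max_{p\in\Delta_t}\ \sum_{j\le t}p_j\big(\langle h_j,y\rangle-j\delta\big)-\frac\delta4\|p\|_\kappa^2,$$

where $\Delta_t$ is the probability simplex. The function $f_T$ is convex and $1$-Lipschitz. The penalty is $(c\delta/\ln T)$-strongly convex in $\ell_1$, so $\nabla f_T$ has Lipschitz constant at most $\Lambda=C\ln T/\delta$.

The partial derivatives of the penalty lie in $[0,\delta/2]$ on the simplex. By the optimality conditions, an affine term more than $\delta/2$ below another receives weight zero.

Fix the seed, answer the $t$-th query $y_t$ using $f_t$, and call the output $y_T$. On the event in (ii), each term $j>t$ lies at least $\delta-2\tau>\delta/2$ below term $t$ at $y_t$. Hence $f_t=f_T$ near $y_t$, and this is the true run on $f_T$. Moreover,

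$$f_T(y_T)\ge-\tau-T\delta-\delta/4\ge-\rho/2.$$

Property (i) and the minimax theorem give $\inf_{\|y\|\le1}f_T(y)\le-\rho$. Averaging over the seed proves the first claim. The function $f_T/\Lambda$ proves the second. □

## B Cited theorems

**Theorem B.1** [Dvo61]. *For every $d$, an infinite-dimensional normed space has a $d$-dimensional subspace with coordinates in which $\frac12\|s\|_2\le\|s\|\le\|s\|_2$.*

A tree of depth $D$ assigns to each sign sequence $(\omega_1,\dots,\omega_{i-1})$, $i\le D$, a vector $v_i$ in the unit ball and a number $s_i\in[-1,1]$. It is *$\eta$-shattered* if, for every $\omega\in\{\pm1\}^D$, some $x\in\mathcal B$ satisfies $\omega_i(\langle x,v_i\rangle-s_i)\ge\eta/2$ for all $i$. Let $D_\eta$ be the largest depth of such a tree.

**Theorem B.2** [RST15]. *There is an absolute constant $C_0\ge1$ such that, for every geometry, $n\ge1$ and $0<\eta\le1$,*

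$$\beta_n\le C_0\Big(\eta n+\sqrt{nD_\eta\ln(6n/\eta)}\Big).$$

This combines the sequential symmetrization inequality, the finite-class maximal inequality, and the bound on sequential covering numbers from that paper.

**Theorem B.3** [Pis75]; see also [SST11]. *For an infinite-dimensional Banach space $X$, the number $q(X^*)$ is the infimum of the exponents $q'$ for which $X$ has an equivalent uniformly convex norm of power type $q'$, with $\inf\emptyset=\infty$. An infinite-dimensional Banach space $E$ has $q(E)<\infty$ if and only if it is superreflexive.*

**Theorem B.4** [CL06]. *With $N$ experts, $P$ rounds and gains in $[-2,2]$, suitably tuned exponential weights has regret at most $4\sqrt{P\ln N/2}$ on every sequence of gains.*
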